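# Density Deconvolution with a Kernel Chosen before the Error Distribution Is Known

Claude

*Autonomous unpublished manuscript*

This paper considers deconvolution procedures that smooth the contaminated sample without using the error distribution and then divide by the characteristic function of the error. The self-consistent estimator with data-driven truncation is of this type. We determine the cost of this restriction for Sobolev densities of smoothness $\delta>1/2$. A single procedure matches the mean integrated square error (MISE) of the best monotone filter, up to a nearly parametric remainder, for all ordinary smooth errors with exact power decay. It also attains the optimal rate in probability for all super smooth errors. Three other requirements have a cost, measured at ordinary smooth errors of order $\beta$. First, consistency for all ordinary smooth errors lowers the worst-case exponent of the pointwise risk from $(2\delta-1)/(2\delta+2\beta)$ to $(2\delta-1)/(2\delta+2\beta+1/2)$ when $\beta\ge1$. Second, bounded MISE for one normal error lowers the MISE exponent from $2\delta/(2\delta+2\beta+1)$ to $2\delta/(2\delta+2\beta+2)$. Both new exponents are attained. Third, uniform stability over all errors with nonvanishing characteristic function and a bounded fractional moment replaces $n$ by $n/\log n$. In this last case, for symmetrized gamma errors and $\delta+\beta>3/2$, we find the exact minimax constant and show that a modified self-consistent estimator attains it.

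## 1. Introduction

Recovering a density from contaminated data is a classical problem of nonparametric statistics. One observes independent copies $Y_1,\ldots,Y_n$ of

$$Y=X+\varepsilon, \tag{1}$$

where $X$ has an unknown density $f$ and the error $\varepsilon$ is independent of $X$. Carroll and Hall [1] and Fan [2] obtained the optimal rates. Comte et al. [3] and Butucea and Comte [4] constructed adaptive estimators for integrated and pointwise loss, and Delaigle and Gijbels [5] studied practical bandwidth selection. In all of this work, the error distribution is used to decide how much to smooth.

A different approach starts from the optimal kernel of Watson and Leadbetter [6], which Bernacchia and Pigolotti [7] turned into the self-consistent estimator. Zhang et al. [8] extended it to model (1) and found that the kernel minimizing the MISE has Fourier transform

$$\phi_{K_{\rm opt}}(t)=\frac{n|\phi_Y(t)|^2}{1+(n-1)|\phi_Y(t)|^2}. \tag{2}$$

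Only the characteristic function $\phi_Y$ of the observations appears in (2), so the same kernel is optimal however $Y$ splits into signal and error. This suggests smoothing the sample once and then dividing by whichever error characteristic function $\phi_\varepsilon$ is of interest. The data-driven estimator of [8] works in this way, and it is applied there to the same data under several assumed errors. The theorems of [8], however, use a truncation point that depends on the error.

We call a smoothing procedure *oblivious* if it does not use the error distribution. There are other examples. Duval and Kappus [9] select a cut-off from the empirical characteristic function alone, with a logarithmic loss in the risk bound, and Ammous et al. [10] threshold that function for direct density estimation. Asking one smoothed estimate to serve many purposes is a form of the plug-in property of Bickel and Ritov [11]. For derivatives and related mildly ill-posed problems, positive results were obtained by Efromovich [12], Abramovich and Silverman [13], and Cai [14]. We know of no lower bounds specific to oblivious deconvolution.

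In the present paper, we ask whether an oblivious procedure can be optimal for all errors at once, as (2) suggests. Let $f$ have Sobolev smoothness $\delta>1/2$, and let $\beta$ denote the order of an ordinary smooth error. The answer has four parts.

1. For integrated loss, one procedure attains the optimal MISE rate for all ordinary smooth errors. It also attains the optimal rate in probability for all super smooth errors.
2. For pointwise loss there is a polynomial cost. If a procedure is $L^2$-consistent for all ordinary smooth errors, its best possible risk exponent, in the worst case over errors of order $\beta\ge1$, is $(2\delta-1)/(2\delta+2\beta+1/2)$.
3. If the MISE must stay bounded for one super smooth error of order $\gamma\ge1$, the best possible MISE exponent is $2\delta/(2\delta+2\beta+\gamma)$. Hence no oblivious procedure is rate optimal for double exponential errors and has bounded MISE for normal errors.
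4. Uniform stability over all errors with nonvanishing $\phi_\varepsilon$ and a bounded moment of order $1/2$ costs a factor $\log n$ in the sample size. For symmetrized gamma errors and $\delta+\beta>3/2$, we prove this with the exact constant. The optimal procedure is the self-consistent estimator with a new set of accepted frequencies.

The lower bounds hold for all oblivious procedures, whether or not they are of kernel form. Several of our tools are borrowed. Blockwise shrinkage and its comparison with monotone filters follow Cavalier and Tsybakov [15], Rigollet [16], and Efromovich [17], and Theorem 1(a) taken alone is close to their results. Random-sign mixtures come from nonparametric testing [18]. Our change of measure for rare events is in the spirit of Brown and Low [19].

Section 2 defines the procedures and states the results. Section 3 illustrates them for double exponential and normal errors. All proofs are in the Appendix.

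## 2. Methodology and the Main Results

### 2.1. Oblivious Procedures

Write $\langle t\rangle=(1+t^2)^{1/2}$ and $\ell=\log n$, and let $\|\cdot\|$ be the $L^2$-norm. Put $\phi_f(t)=\int e^{\mathrm itx}f(x)\,dx$ and $\Delta(t)=n^{-1}\sum_{i}e^{\mathrm itY_i}$. For $\delta>1/2$ and $m>0$, let

$$\mathcal F_\delta(m)=\Big\{f\text{ density}:\int|\phi_f(t)|^2\langle t\rangle^{2\delta}dt\le m\Big\},$$

and let $\mathcal F$ be the union of these classes.

We always assume that $\phi_\varepsilon$ has no real zeros. Consider the condition

$$d_0\langle t\rangle^{-\beta}e^{-b|t|^s}\le|\phi_\varepsilon(t)|\le d_1\langle t\rangle^{-\beta}e^{-b|t|^s},\qquad t\in\mathbb R, \tag{3}$$

where $0<d_0<1<d_1$. If $b,s>0$ and $\beta\in\mathbb R$, the error is *super smooth of order $s$*. If $b=0$ and $\beta\ge0$, it is *ordinary smooth of order $\beta$*, and $\mathcal O_\beta$ denotes the class of such laws for given $d_0,d_1$. This class contains the symmetrized gamma law $G_\beta$, whose characteristic function is $\langle t\rangle^{-\beta}$. The law $G_2$ is double exponential, and $G_0$ corresponds to no error.

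An *oblivious procedure* is a sequence of jointly measurable functions $\widehat\phi(t)=\widehat\phi_n(t;Y_1,\ldots,Y_n)$ with $\widehat\phi(-t)=\overline{\widehat\phi(t)}$. For each error distribution it yields the estimator

$$\widehat f_\varepsilon(x)=\frac1{2\pi}\int e^{-\mathrm itx}\frac{\widehat\phi(t)}{\phi_\varepsilon(t)}\,dt. \tag{4}$$

The integrated loss is infinite if $\widehat\phi/\phi_\varepsilon\notin L^2$, and the pointwise loss is infinite if $\widehat\phi/\phi_\varepsilon\notin L^1$. Risks are always computed with the true error distribution in (4).

The procedure is *stable* for a given error if $\|\widehat f_\varepsilon\|=O_P(1)$ for every $f\in\mathcal F$. It is *mean stable* if $E\|\widehat f_\varepsilon\|^2=O(1)$ for every $f\in\mathcal F$. These properties are weaker than $L^2$-consistency in probability and in mean square, respectively.

When the error may be used for smoothing, the optimal rates over $\mathcal F_\delta(m)$ are classical (see [1–4]). For ordinary smooth errors they are $n^{-2\delta/(2\delta+2\beta+1)}$ for the MISE and $n^{-(2\delta-1)/(2\delta+2\beta)}$ for the pointwise mean square error. For super smooth errors the MISE rate is $\ell^{-2\delta/s}$. A finer benchmark is the MISE of the best monotone filter,

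$$R_n(f,\varepsilon)=\inf_{\phi_K}\frac1{2\pi}\int\frac{(1-\phi_K)^2|\phi_Y|^2+n^{-1}\phi_K^2(1-|\phi_Y|^2)}{|\phi_\varepsilon|^2}\,dt, \tag{5}$$

where $\phi_K$ ranges over the even functions with values in $[0,1]$ that are nonincreasing on $[0,\infty)$. If $|\phi_Y|$ is nonincreasing there, (5) is the MISE of the optimal kernel (2).

### 2.2. Error Distribution Is Ordinary Smooth or Super Smooth

Fix $\gamma\ge0$, the largest super smooth order for which mean stability is wanted. Fix also a sequence $\omega=\omega_n\to\infty$ with $\omega\le\ell$, which may grow arbitrarily slowly. Put

$$S=\exp(\ell^{1/2}),\quad \lambda^2=n^{-1}\exp(\ell^{2/3}),\quad t_j=S(1+1/\omega)^j,\quad y_j=\omega(t_j^\gamma+\ell).$$

Let $J$ be the largest $j$ with $t_jy_j\le n$, which exists for large $n$. For $1\le j\le J$, define

$$B_j=\{t:t_{j-1}<|t|\le t_j\},\qquad v_j=\frac{|B_j|}n,\qquad \tau_j=\frac{\omega}{n}\sqrt{y_j(|B_j|+y_j)},$$

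where $|B_j|$ is Lebesgue measure. Let $\Delta'$ and $\Delta''$ be the empirical characteristic functions of the two halves of the sample. We estimate the energy $\theta_j=\int_{B_j}|\phi_Y|^2$ by

$$\widehat\theta_j=\operatorname{Re}\int_{B_j}\Delta'(t)\overline{\Delta''(t)}\,dt.$$

Consider the procedures

$$\widehat\phi(t)=\Delta(t)\Big[1_{\{|t|\le S,\ |\Delta(t)|\ge\lambda\}}+\sum_{j=1}^Jc_j1_{B_j}(t)\Big]. \tag{6}$$

For integrated loss we take $c_j=1_{\{\widehat\theta_j\ge\tau_j\}}\widehat\theta_j/(\widehat\theta_j+v_j)$, a blockwise estimate of (2), and call the result $\widehat\phi^{\,I}$. For pointwise loss we take $c_j=1_{\{\widehat\theta_j\ge\tau_j\}}$ and call the result $\widehat\phi^{\,P}$. Neither depends on $\delta$, $m$, or the error distribution. Finally, let

$$\kappa=\max\Big\{\frac{1+\gamma}2,\gamma\Big\},\qquad \Lambda=\begin{cases}\omega^3,&\gamma>0,\\ \omega^3\ell^{1/2},&\gamma=0.\end{cases} \tag{7}$$

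**Theorem 1.** *For all $\delta>1/2$ and $m>0$, the procedure $\widehat\phi^{\,I}$ has the following properties, uniformly in $f\in\mathcal F_\delta(m)$.*

(a) *If $\gamma<1$, the error is in $\mathcal O_\beta$, and $t^\beta|\phi_\varepsilon(t)|$ converges as $t\to\infty$, then*

$$E\|\widehat f_\varepsilon-f\|^2\le(1+o(1))R_n(f,\varepsilon)+n^{-1+o(1)}.$$

(b) *Uniformly over errors in $\mathcal O_\beta$,*

$$E\|\widehat f_\varepsilon-f\|^2=\begin{cases}O\big(n^{-2\delta/(2\delta+2\beta+1)}\big),&\gamma<1,\\ O\big((\Lambda/n)^{2\delta/(2\delta+2\beta+\gamma)}\big),&\gamma\ge1.\end{cases}$$

(c) *For a super smooth error of any order $s$, one has $\|\widehat f_\varepsilon-f\|^2=O_P(\ell^{-2\delta/s})$. If $s\le\gamma$, the same rate holds in expectation.*

**Theorem 2.** *The procedure $\widehat\phi^{\,P}$ satisfies Theorem 1(c), and its MISE tends to zero for every ordinary smooth error and every $f\in\mathcal F$. Moreover, uniformly over $x\in\mathbb R$, $f\in\mathcal F_\delta(m)$, and errors in $\mathcal O_\beta$,*

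$$E|\widehat f_\varepsilon(x)-f(x)|^2=O\big((\Lambda/n)^{(2\delta-1)/(2\delta+2\beta+\kappa)}\big).$$

The next theorem shows that the exponents that fall short of the classical ones cannot be improved. It assumes stability for just one error distribution.

**Theorem 3.** *Fix $\delta>1/2$, $m>0$, $\beta\ge0$, and $x_0\in\mathbb R$. Suppose that an oblivious procedure satisfies one of the following conditions.*

(a) *It is stable for one error whose characteristic function is $O(\langle t\rangle^{-\beta_*})$, where $\beta_*>\delta+\beta$. In this case put $\gamma=0$.*

(b) *It is mean stable for one super smooth error of order $\gamma>0$.*

*Define $\kappa$ by (7). If $\beta\ge1$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F_\delta(m),\ \varepsilon\in\mathcal O_\beta}P\Big(|\widehat f_\varepsilon(x_0)-f(x_0)|^2\ge c\,n^{-(2\delta-1)/(2\delta+2\beta+\kappa)}\Big)\ge\frac12. \tag{8}$$

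*In case* (b) *with $\gamma\ge1$, for any $\beta\ge0$ and the single error law $G_\beta$,*

$$\liminf_{n\to\infty}\ n^{2\delta/(2\delta+2\beta+\gamma)}\sup_{f\in\mathcal F_\delta(m)}E\|\widehat f_\varepsilon-f\|^2>0. \tag{9}$$

*Remark 4.* For $\gamma>0$, the upper and lower bounds differ by an arbitrarily slowly growing factor. For $\gamma=0$, they differ by a logarithmic factor. The bound (8) is a worst case over $\mathcal O_\beta$, and its proof uses symmetric errors with positive, oscillating characteristic functions.

The additional cost in case (b) comes from rare events, as Theorem 1(c) shows. The cost in case (a) does not. It persists if $1/\phi_\varepsilon$ in (4) is replaced by $1_{\{|\phi_\varepsilon|\ge n^{-1/2}\}}/\phi_\varepsilon$, provided that stability holds for $G_{\beta_*}$ with $\delta+\beta<\beta_*<\delta+\beta+1/4$. Indeed, this truncation is then inactive on the frequency band used in the proof.

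### 2.3. Error Distribution Is Arbitrary

We now drop condition (3). A procedure is *universally stable* if, for every $f\in\mathcal F$ with $E|X|^{1/2}<\infty$ and every $M<\infty$,

$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\varepsilon}P\big(\|\widehat f_\varepsilon\|>C\big)=0.$$

The supremum is over all errors with nonvanishing characteristic function and $E|\varepsilon|^{1/2}\le M$.

Take the blocks of Section 2.2 with $\gamma=0$. Let $A$ consist of the frequencies $|t|\le S$ with $|\Delta(t)|\ge\lambda$, together with the frequencies $t\in B_j$, $1\le j\le J$, such that

$$\widehat\theta_j\ge v_j\quad\text{and}\quad\sqrt n\,|\Delta(t)|\ge a(t):=\sqrt{\log|t|}+\ell^{1/4}. \tag{10}$$

We use the self-consistent formula of [7, 8] on this set:

$$\widehat\phi^{\,SC}(t)=\frac{n\Delta(t)}{2(n-1)}\left(1+\sqrt{1-\frac{4(n-1)}{n^2|\Delta(t)|^2}}\right)1_A(t). \tag{11}$$

For $d>0$, put $\rho=2\delta+2\beta+1$ and

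$$r_n(d)=\frac{m\rho}{2\pi(2\beta+1)}\left(\frac{2\log n}{md^2\rho^2n}\right)^{2\delta/\rho}. \tag{12}$$

**Theorem 5.** *Let $\delta>1/2$, $m>0$, and $\beta\ge0$.*

(a) *The procedure $\widehat\phi^{\,SC}$ is universally stable. Also, $\|\widehat f_\varepsilon-f\|\to0$ in probability whenever $f\in\mathcal F$, $\phi_\varepsilon$ has no zeros, and $E|Y|^{1/2}<\infty$.*

(b) *If the error is in $\mathcal O_\beta$ and $t^\beta|\phi_\varepsilon(t)|\to d$, then $\widehat\phi^{\,SC}$ satisfies*

$$\sup_{f\in\mathcal F_\delta(m)}E\|\widehat f_\varepsilon-f\|^2\le(1+o(1))\,r_n(d).$$

(c) *If the error law is $G_\beta$ and $\delta+\beta>3/2$, then every universally stable oblivious procedure satisfies*

$$\sup_{f\in\mathcal F_\delta(m)}E\|\widehat f_\varepsilon-f\|^2\ge(1-o(1))\,r_n(1).$$

*Remark 6.* The three costs have one source. A stable procedure must almost vanish at frequencies where the data cannot rule out a very small $\phi_\varepsilon$. Near frequency $T$, the available signal-to-noise ratio is of order $nT^{-2\delta-2\beta}$. Detecting a signal with random signs requires a ratio of order $\sqrt T$. Reducing the false alarm probability to $e^{-T^\gamma}$ requires order $T^\kappa$. Excluding every near-zero of $\phi_Y$ from the accepted set requires order $T\log T$. Estimation in $L^2$ already requires order $T$, which explains why the first constraint costs nothing for integrated loss.

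## 3. Illustration for Double Exponential and Normal Errors

Consider first the gamma density with shape parameter 5 under double exponential error, one of the examples in [8]. Here $|\phi_Y|$ decreases on $[0,\infty)$, and the MISE of the optimal kernel (2) is of order $n^{-9/14}$. The remainder in Theorem 1(a) is therefore negligible. For $\gamma<1$, the MISE of $\widehat\phi^{\,I}$ is at most $1+o(1)$ times that of the optimal kernel.

Next take $\delta=\beta=2$. Table 1 gives the best worst-case rates over $\mathcal F_2(m)$ and $\mathcal O_2$, up to the factors described in Remark 4.

TABLE 1: Best rates for $\delta=\beta=2$.

| Requirement on the smoothing step | MISE | Pointwise risk |
|---|---|---|
| None (the error may be used) | $n^{-4/9}$ | $n^{-3/8}$ |
| Oblivious, stable for all errors satisfying (3) | $n^{-4/9}$ | $n^{-6/17}$ |
| Oblivious, mean stable for a normal error | $n^{-2/5}$ | $n^{-3/10}$ |
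| Oblivious, universally stable | $(n/\log n)^{-4/9}$ | not determined here |

These statements are asymptotic. The values of $S$ and $\lambda$ were chosen to simplify the proofs, and we make no claim about finite sample performance.

## Appendix

## Proofs of Theorems

Throughout, $n$ is large and $C,c$ are positive constants. In the upper bounds they are uniform over $\mathcal F_\delta(m)$ and, where relevant, over $\mathcal O_\beta$. Put

$$\xi=\Delta-\phi_Y,\qquad w=|\phi_\varepsilon|^{-2},\qquad w_j=\sup_{B_j}w,\qquad (g,h)_j=\operatorname{Re}\int_{B_j}g\bar h,$$

and let $\|\cdot\|_j$ be the associated norm. Since $\delta>1/2$, the density of $Y$ satisfies $\|f_Y\|_\infty\le\|f\|_\infty\le C$.

The definitions give $J\le C\ell^2$, $t_J=n^{1/(1+\gamma)+o(1)}$, $|B_j|\le2t_j/\omega$, $|B_j|y_j\le n$, $y_j/n\le\tau_j/\omega$, and

$$ct_j^\kappa\le n\tau_j\le C\Lambda\omega^{-1}t_j^\kappa,\qquad\sum_{t_j\le T}t_j^p\le C_p\,\omega T^p\quad(p>0). \tag{A.1}$$

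If $\gamma<1$, then $\max_j\tau_j/v_j\to0$, because $S$ exceeds every power of $\ell$. If $\gamma\ge1$, then $v_j\le\tau_j$.

We use Bousquet's inequality [20]. Let $Z=\sup_Hn^{-1}\sum_iH(Y_i)$, where $H$ ranges over a separable class of centered functions bounded by $U$, with variances at most $\sigma^2$. Then, with probability at least $1-e^{-y}$,

$$Z\le EZ+\sqrt{2y(\sigma^2+2U\,EZ)/n}+Uy/(3n). \tag{A.2}$$

For a single function this is Bernstein's inequality.

**Lemma A.1.** *There are events $\Omega_j$ with $P(\Omega_j^c)\le Ce^{-y_j}$ on which*

$$\|\xi\|_j\le v_j^{1/2}+C(v_jy_j/n)^{1/4}+C(y_j/n)^{1/2},\qquad|(\phi_Y,\xi)_j|\le C(\theta_jy_j/n)^{1/2},$$

$$|\widehat\theta_j-\theta_j|\le C\omega^{-1/2}(\theta_j+\tau_j).$$

*In particular, on $\Omega_j$, the inequality $\widehat\theta_j\ge\tau_j$ implies $\theta_j\ge\tau_j/2$ and $\widehat\theta_j=(1+o(1))\theta_j$, while $\widehat\theta_j<\tau_j$ implies $\theta_j\le2\tau_j$.*

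*Proof.* If $\|g\|_j=1$, the variable $(g,e^{\mathrm i\cdot Y})_j$ is bounded by $|B_j|^{1/2}$. By Plancherel's theorem, its second moment is at most $2\pi\|f_Y\|_\infty$. Also, $|B_j|^{1/2}y_j/n\le(y_j/n)^{1/2}$ and $E\|\xi\|_j\le v_j^{1/2}$. Applying (A.2) to the unit ball gives the first bound. Applying it to the two functions $\pm\phi_Y/\|\phi_Y\|_j$ gives the second.

Let $\xi',\xi''$ be the versions of $\xi$ for the two half samples. Then

$$\widehat\theta_j-\theta_j=(\phi_Y,\xi')_j+(\phi_Y,\xi'')_j+(\xi',\xi'')_j.$$

Outside an event of probability $Ce^{-y_j}$, the first two terms are bounded in modulus by $C(\theta_j\tau_j/\omega)^{1/2}$, and $\|\xi'\|_j^2\le C(|B_j|+y_j)/n$. Conditionally on the first half sample, Bernstein's inequality bounds the last term by $C\|\xi'\|_j(y_j/n)^{1/2}\le C\tau_j/\omega$, except with probability $2e^{-y_j}$. □

**Lemma A.2.** *For the procedures (6) and $|t|\le S$,*

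$$E|\widehat\phi(t)-\phi_Y(t)|^2\le\min\{|\phi_Y(t)|^2,4\lambda^2\}+16e^{-n\lambda^2/16}.$$

*For every error satisfying (3), the last term multiplied by $\sup_{|t|\le S}w(t)$ is smaller than every power of $1/n$.*

*Proof.* Suppose $|\xi(t)|\le\lambda/2$. If $t$ is accepted, then $|\phi_Y(t)|\ge\lambda/2\ge|\xi(t)|$. If not, then $|\phi_Y(t)|\le2\lambda$. In both cases the error is at most $\min\{|\phi_Y(t)|,2\lambda\}$. The error never exceeds 2, and Hoeffding's inequality gives $P(|\xi(t)|>\lambda/2)\le4e^{-n\lambda^2/16}$. The last assertion holds because $n\lambda^2$ exceeds every power of $S$. □

Suppose that the error is ordinary smooth, or super smooth of order $s\le\gamma$. Then $w_jP(\Omega_j^c)\le n^{C-\omega}$. Since $|\widehat\phi-\phi_Y|\le2$ and $t_J\le n$, the events $\Omega_j^c$ contribute less than every power of $1/n$ to either risk. We omit these contributions below.

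For errors in $\mathcal O_\beta$, we have $w_j\le Ct_j^{2\beta}$ and $w_j\theta_j\le C\int_{B_j}|\phi_f|^2$. Splitting at $t_j=T$ and using (A.1) gives, for $T\ge1$,

$$\begin{aligned}\sum_jw_j\min\{\theta_j,v_j\}&\le C\big(T^{2\beta+1}/n+T^{-2\delta}\big),\\ \sum_jw_j\min\{\theta_j,\tau_j\}&\le C\big(\Lambda T^{2\beta+\kappa}/n+T^{-2\delta}\big).\end{aligned} \tag{A.3}$$

For these errors, Lemma A.2 shows that the frequencies $|t|\le S$ contribute at most $n^{-1+o(1)}$ to either risk.

*Proof of Theorem 1.* On $B_j$ we have $\widehat\phi-\phi_Y=c_j\xi-(1-c_j)\phi_Y$. Let $\gamma<1$ and work on $\Omega_j$. If $\widehat\theta_j\ge\tau_j$, Lemma A.1 and $y_j/n=o(v_j)$ give

$$\|\widehat\phi-\phi_Y\|_j^2\le(1+o(1))\big(c_j^2v_j+(1-c_j)^2\theta_j\big)\le(1+o(1))\frac{\theta_jv_j}{\theta_j+v_j}. \tag{A.4}$$

If $\widehat\theta_j<\tau_j$, the loss is $\theta_j\le2\tau_j=o(v_j)$, so the final bound in (A.4) still holds. The $o(1)$ terms are uniform in $j$ and $f$.

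(a) Let $\phi_K$ be a filter as in (5), and put $k_j=\phi_K(t_{j-1})$. Then

$$\frac{\theta_jv_j}{\theta_j+v_j}\le(1-k_j)^2\theta_j+k_j^2v_j.$$

By assumption, $w=(1+o(1))w_j$ on $B_{j-1}\cup B_j$. Also, $|B_j|=(1+o(1))|B_{j-1}|$. Monotonicity of $\phi_K$ therefore gives

$$w_j(1-k_j)^2\theta_j\le(1+o(1))\int_{B_j}(1-\phi_K)^2|\phi_f|^2,$$

$$w_jk_j^2v_j\le\frac{1+o(1)}n\int_{B_{j-1}}\phi_K^2w\qquad(j\ge2).$$

The remaining term $w_1v_1$ is $n^{-1+o(1)}$. Removing the factor $1-|\phi_Y|^2$ from (5) changes its value by at most $m/n$.

It remains to treat $Q=\int_{|t|>t_J}|\phi_f|^2\le mt_J^{-2\delta}$. If $\phi_K(t_J)\le1/\ell$, then $Q\le(1+o(1))\int_{|t|>t_J}(1-\phi_K)^2|\phi_f|^2$. Otherwise, since $t_J\ge\sqrt n$ and $w\ge1$,

$$\frac1n\int\phi_K^2w\ge\frac1{\ell^2t_J},$$

and $Q$ is negligible compared with this quantity because $\delta>1/2$. Summing and taking the infimum over $\phi_K$ proves (a).

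(b) For $\gamma<1$, combine (A.4) with the first bound in (A.3), taking $T=n^{1/(2\delta+2\beta+1)}$.

For $\gamma\ge1$, the loss on an accepted block is, on $\Omega_j$, at most

$$2\|\xi\|_j^2+2(1-c_j)^2\theta_j\le C(v_j+y_j/n)\le C\tau_j.$$

By Lemma A.1, the loss on any block is thus at most $C\min\{\theta_j,\tau_j\}$. Apply the second bound in (A.3) with $T=(n/\Lambda)^{1/(2\delta+2\beta+\gamma)}$. In both cases $T\le t_J$, so $Q\le mT^{-2\delta}$.

(c) Here $\theta_j\le ne^{-cS^s}<\tau_j/2$, so $c_j=0$ on $\Omega_j$. Thus, on $\bigcap_j\Omega_j$, the frequencies $|t|>S$ contribute at most $mS^{-2\delta}$. Put $T=(\ell/(4b))^{1/s}$. By Lemma A.2, the expected contribution of $|t|\le S$ is at most

$$4\lambda^2\int_{|t|\le T}w+mT^{-2\delta}+n^{-1}\le n^{-1/2+o(1)}+C\ell^{-2\delta/s}.$$

Since $P(\bigcap_j\Omega_j)\to1$, the rate holds in probability. For $s\le\gamma$, the events $\Omega_j^c$ are negligible in expectation, as noted above. □

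*Proof of Theorem 2.* The proof of Theorem 1(c) applies without change. Now let the error be in $\mathcal O_\beta$, and put $T=(n/\Lambda)^{1/(2\delta+2\beta+\kappa)}$. Since $2\delta+\kappa>1+\gamma$, we have $T\le t_J$.

A block accepted on $\Omega_j$ has $\theta_j\ge\tau_j/2$, which by (A.1) forces $t_j\le Cn^{1/(2\delta+2\beta+\kappa)}$. The sum of $w_jv_j$ over such blocks tends to zero. Rejected blocks contribute at most $2\sum_jw_j\min\{\theta_j,\tau_j\}$, which tends to zero by (A.3). Hence the MISE tends to zero.

For the pointwise risk, let

$$e_j=\int_{B_j}e^{-\mathrm itx}\frac{\widehat\phi-\phi_Y}{\phi_\varepsilon}\,dt,\qquad N_j=\int_{B_j}e^{-\mathrm itx}\frac{\xi}{\phi_\varepsilon}\,dt.$$

Plancherel's theorem and $\|f_Y\|_\infty\le C$ give $E|N_j|^2\le Cw_j|B_j|/n$. On $\Omega_j$,

$$|e_j|\le|N_j|1_{\{\theta_j\ge\tau_j/2\}}+\big(|B_j|w_j\min\{\theta_j,2\tau_j\}\big)^{1/2}.$$

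As $\tau_j\ge1/n$, Minkowski's inequality bounds the root mean square of $\sum_je_j1_{\Omega_j}$ by

$$C\sum_j\big(|B_j|w_j\min\{\theta_j,\tau_j\}\big)^{1/2}.$$

By (A.1), the terms with $t_j\le T$ sum to at most $C(\Lambda T^{2\beta+\kappa+1}/n)^{1/2}=CT^{1/2-\delta}$. The other terms sum to at most

$$C\Big(\sum_{t_j>T}|B_j|t_j^{-2\delta}\Big)^{1/2}\Big(\sum_jt_j^{2\delta}\int_{B_j}|\phi_f|^2\Big)^{1/2}\le CT^{1/2-\delta}.$$

Finally, $\int_{|t|>t_J}|\phi_f|\le CT^{1/2-\delta}$. □

The lower bounds use two elementary facts. First, if $V$ is compactly supported and Lipschitz, and $V'$ has finite total variation, then its inverse Fourier transform satisfies

$$|\check V(x)|\le\frac{\|V\|_1+\operatorname{TV}(V')}{2\pi(1+x^2)}. \tag{A.5}$$

Second, a lower bound of the form $c/(1+x^2)$ for a density is preserved, with a new constant, under convolution with a fixed probability law.

*Proof of Theorem 3.* By translating all target densities, we may take $x_0=0$. Let $\phi_*$ be the characteristic function of the error in the hypothesis.

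*Step 1: a law with two factorizations.* The function $(1-|t|)_+^2$ is the characteristic function of $2(x-\sin x)/(\pi x^3)$. Let $g$ be the density with $\phi_g(t)=(1-|t|/h)_+^2$, where $h\le1$ is so small that $g\in\mathcal F_\delta(m/2)$. Then $g\ge c/(1+x^2)$.

For (8), fix $d\in(d_0,1)$ and a small $a>0$. For (9), take $d=1$ and $a=0$. Put

$$\phi_0(t)=\langle t\rangle^{-\beta}\big(d+(1-d)\phi_g(t)\big).$$

Let $f_0$ and $p_0$ be the densities with characteristic functions $\phi_g\phi_*$ and $\phi_g\phi_*\phi_0$. Both are at least $c/(1+x^2)$, and $f_0\in\mathcal F_\delta(m/2)$. The density $p_0$ arises from the target $f_0$ and the error $\phi_0$. It also arises from the target with characteristic function $\phi_g\phi_0$, which is in $\mathcal F$, and the error $\phi_*$. Write $P_0$ and $E_0$ for sampling from $p_0$. By hypothesis,

$$\int|\widehat\phi/\phi_*|^2=O_{P_0}(1)\ \text{ in case (a)},\qquad E_0\int|\widehat\phi/\phi_*|^2=O(1)\ \text{ in case (b)}. \tag{A.6}$$

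*Step 2: alternatives.* Choose smooth functions $\psi,\chi$ with values in $[0,1]$ and compact support in $(0,1)$, such that $\psi\ne0$ and $\chi=1$ on the support of $\psi$. Let

$$T=\big\lceil C_1n^{1/(2\delta+2\beta+\kappa)}\big\rceil,\qquad\alpha=c_1T^{-\delta-1/2},\qquad\mathcal D=\{t:T\le|t|\le2T\}.$$

For $0\le j<T$, put $\psi_j(t)=\psi(|t|-T-j)$, and define $\chi_j$ in the same way. For $\sigma\in\{-1,1\}^T$, define

$$\phi_{\varepsilon_\sigma^\pm}=\phi_0\Big(1\pm a\sum_j\sigma_j\chi_j\Big),\qquad\phi_{f_\sigma^\pm}=\phi_{f_0}+\alpha\sum_j\frac{\sigma_j\psi_j}{1\pm a\sigma_j}.$$

The perturbations are real and even, and they vanish at zero. By (A.5), $|f_\sigma^\pm-f_0|\le C\alpha T/(1+x^2)$, and $\alpha T\to0$. Hence $f_\sigma^\pm$ is a density, and it belongs to $\mathcal F_\delta(m)$ if $c_1$ is small.

For (8), the perturbation of the error density is at most $CaT^{1-\beta}/(1+x^2)$. When $\beta\ge1$ and $a$ is small, this is dominated by the component $(1-d)\,g*G_\beta$. Thus $\varepsilon_\sigma^\pm$ is a probability law, and it belongs to $\mathcal O_\beta$ for small $a$. For (9), it equals $G_\beta$.

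The two choices of sign give the same density $p_\sigma$ for $Y$, with characteristic function

$$\phi_{p_0}+\alpha d\langle t\rangle^{-\beta}\sum_j\sigma_j\psi_j.$$

On the other hand,

$$f_\sigma^-(0)-f_\sigma^+(0)=\frac{2a\alpha T}{\pi(1-a^2)}\int\psi. \tag{A.7}$$

*Step 3: the likelihood ratio.* Write $p_\sigma=p_0+\sum_j\sigma_ju_j$ and $\Gamma_{jk}=\int u_ju_k/p_0$. The Fourier transforms of the $u_j$ have disjoint supports, and their squared $H^1$-norms are at most $C\alpha^2T^{-2\beta}$. Since $1/p_0\le C(1+x^2)$, Plancherel's theorem gives $\|\Gamma\|_{\rm op}\le C\alpha^2T^{-2\beta}$. Given $\eta\in(0,1]$, we can therefore choose $C_1$ so that

$$z:=nT\|\Gamma\|_{\rm op}\le\eta T^\kappa.$$

Let $\bar P$ be the uniform mixture over $\sigma$ of the sample laws, and let $L=d\bar P/dP_0$. For independent uniform sign vectors $\sigma,\sigma'$,

$$E_0L^2=E(1+\sigma^\top\Gamma\sigma')^n\le Ee^{n\sigma^\top\Gamma\sigma'}\le\exp\big(\min\{z,z^2/T\}\big)\le e^{\eta T^\gamma}. \tag{A.8}$$

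Here the bound with $z^2/T$ follows by averaging over $\sigma$ and using $\cosh u\le e^{u^2/2}$.

*Step 4: the procedure discards the band.* Choose $\beta'>\delta+\beta$, with $\beta'<\beta_*$ in case (a). Let

$$H=\Big\{\int_{\mathcal D}|\widehat\phi|^2\le T^{-2\beta'}\Big\}.$$

In case (a), (A.6) gives $P_0(H^c)\to0$, and (A.8) is bounded. In case (b), let $b$ be the constant in (3) for $\phi_*$. Markov's inequality and (A.6) give $P_0(H^c)\le e^{-bT^\gamma}$, and we take $\eta\le b/2$. In both cases,

$$\bar P(H^c)\le\big(P_0(H^c)E_0L^2\big)^{1/2}\to0.$$

The functions $\phi_{\varepsilon_\sigma^+}$ and $\phi_{\varepsilon_\sigma^-}$ agree outside $\mathcal D$. Hence on $H$, unless the losses are infinite,

$$|\widehat f_{\varepsilon_\sigma^+}(0)-\widehat f_{\varepsilon_\sigma^-}(0)|\le CT^{\beta+1/2-\beta'}=o(T^{1/2-\delta}).$$

By (A.7), the two targets differ by at least $cT^{1/2-\delta}$ when $a>0$. So on $H$, at least one of the two estimation errors is at least a constant multiple of $T^{1/2-\delta}$. Averaging over $\sigma$ and the two signs proves (8).

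For (9), note that on $H$,

$$\sqrt{2\pi}\,\|\widehat f_\varepsilon-f_\sigma^+\|\ge c\alpha T^{1/2}-CT^{\beta-\beta'}\ge cT^{-\delta},$$

and that $\kappa=\gamma$ when $\gamma\ge1$. □

*Proof of Theorem 5.* On $A$ we have $\sqrt n|\Delta|\ge2$, and the factor multiplying $\Delta$ in (11) lies between $1-2/(n|\Delta|^2)$ and $1$. Thus

$$|\widehat\phi^{\,SC}-\phi_Y|\le|\xi|+n^{-1/2}\quad\text{on }A. \tag{A.9}$$

(a) The constants in this part depend only on $\delta$, $m$, and a bound for $E|Y|^{1/2}$. The function $\phi_Y$ is Hölder continuous of order $1/2$. So if $u=|\phi_Y(t)|$ with $t>0$, then $|\phi_Y|\ge u/2$ on $[t,t+cu^2]$. Since $|\phi_Y|\le|\phi_f|$, the Sobolev bound gives $|\phi_Y(t)|\le Ct^{-\delta/2}$.

For integers $0\le k\le n$, let $Z_k=\sup_{k\le t\le k+1}|\xi(t)|$. This is the supremum of the centered empirical means of the functions $\cos(ty+\vartheta)$, with $t\in[k,k+1]$ and $\vartheta\in[0,2\pi]$. The empirical $L^2$ covering number of this class at radius $r\le1$ is at most

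$$C\Big(1+n^{-1}\sum_i|Y_i|^{1/2}\Big)^2r^{-5}.$$

Symmetrization and Dudley's entropy bound give $EZ_k\le Cn^{-1/2}$. The variance of $\cos(tY+\vartheta)$ is at most $(1+|\phi_Y(2t)|)/2$, which is $1/2+O(S^{-\delta/2})$ for $t\ge S-1$.

Apply (A.2) with $y=\log(k+1)+2\log\ell$, and sum the exceptional probabilities over $k$. With probability at least $1-C/\ell$,

$$\sqrt n|\xi(t)|\le\ell\quad(|t|\le S),\qquad\sqrt n|\xi(t)|\le a(t)-1\quad(S<|t|\le n).$$

On this event, (A.9) gives $|\widehat\phi^{\,SC}-\phi_Y|\le\min\{|\phi_Y|,2\lambda\}$ for $|t|\le S$. An accepted frequency with $|t|>S$ has $|\phi_Y|\ge n^{-1/2}$. Therefore $|\widehat\phi^{\,SC}-\phi_Y|\le2\sqrt\ell\,|\phi_Y|$ for all $|t|>S$, and

$$2\pi\|\widehat f_\varepsilon-f\|^2\le\int\min\{|\phi_f|^2,4\lambda^2w\}+4m\ell S^{-2\delta}.$$

The right side is bounded uniformly in the error. For a fixed error it tends to zero by dominated convergence.

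(b) For $|t|\le S$, we always have $|\widehat\phi^{\,SC}-\phi_Y|\le|\xi|+\lambda$. These frequencies contribute $o(r_n(d))$, as do those with $|t|>t_J$.

On $\Omega_j$, since $\tau_j=o(v_j)$, the inequality $\widehat\theta_j\ge v_j$ implies $\theta_j\ge v_j/2$, and its negation implies $\theta_j\le2v_j$. By (A.9) and (A.3), the accepted frequencies and the blocks with $\widehat\theta_j<v_j$ together contribute at most

$$C\sum_jw_j\min\{\theta_j,v_j\}=O(n^{-2\delta/\rho})=o(r_n(d)).$$

It remains to bound $\int_{|t|>S}|\phi_f|^2P(\sqrt n|\Delta|<a(t))\,dt$. Fix $\eta>0$. Where $\sqrt n|\phi_Y|>(1+\eta)a(t)$, Chebyshev's inequality bounds the probability by $C_\eta/(n|\phi_Y|^2)$. This region contributes at most $C_\eta\int\min\{|\phi_f|^2,w/n\}=O(n^{-2\delta/\rho})$.

For the other region, define $T$ by

$$T^\rho=\frac{md^2\rho^2n}{2\ell},\qquad\text{so that}\qquad r_n(d)=\frac{m\rho\,T^{-2\delta}}{2\pi(2\beta+1)}. \tag{A.10}$$

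For $S<|t|\le T$ we have $a(t)^2\le(1+o(1))\ell/\rho$. Using $1\le|t/T|^{2\delta}+(1-|t/T|^{2\delta})_+$, we bound the integral over this region by

$$mT^{-2\delta}+\frac{(1+\eta)^2(1+o(1))\ell}{\rho nd^2}\int_{-T}^T|t|^{2\beta}\big(1-|t/T|^{2\delta}\big)dt=mT^{-2\delta}\Big(1+\frac{2\delta(1+\eta)^2}{2\beta+1}+o(1)\Big).$$

Divide by $2\pi$ and let $\eta\to0$.

(c) We construct a nearly flat spectrum just below the threshold (10), with near-zeros at random locations. Fix a small $\eta>0$ and $\beta'\in(1,\delta+\beta-1/2)$. The density of $G_{\beta'}$ belongs to $\mathcal F$ and has all moments. Let $T$ be given by (A.10) with $d=1$, and put

$$\mu^2=(1-4\eta)\frac{\ell}{\rho n},$$

so that $\mu$ is of order $T^{-\rho/2}$. Constants may depend on $\eta$, except in the terms written $O(\eta)$.

*Step 1: construction.* Let $p_0$ be the density with characteristic function

$$\phi_0(t)=e^{-L|t|}\langle t\rangle^{-\beta-\beta'},$$

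where $L$ is so large that $\int\phi_0^2\langle t\rangle^{2\delta+2\beta}\le\eta m$. For $r\in\{0,\beta,\beta'\}$, the function $\phi_0\langle t\rangle^r$ is the characteristic function of a Cauchy law convolved with a symmetrized gamma law. Its density lies between two positive multiples of $1/(1+x^2)$.

Let $\chi$ be smooth and even, with values in $[0,1]$, support in $[-1,1]$, and $\chi=1$ near zero. Put $k(t)=\phi_0(t)\chi(t/R)$ and $q=\check k$. As $R\to\infty$, $k\to\phi_0$ in $H^1$, so $\int(q-p_0)^2/p_0\to0$. Fix an integer $R$ such that

$$\int q^2/p_0\le1+\eta.$$

Note that $0\le k\le1=k(0)$, that $k'$ has bounded variation, and that $|q|\le Cp_0$ by (A.5).

Let $W$ be smooth and even, with values in $[0,1]$, supported in $\{\eta/2\le|t|\le1\}$, and equal to 1 on $\{\eta\le|t|\le1-\eta\}$. Fix an integer $D\ge2R/\eta$. Fill $[\eta T,(1-\eta)T]$, up to a set of length at most $2D$, with disjoint intervals $I_1,\ldots,I_N$ of length $D$ with integer endpoints. Let $I_j^\circ$ be $I_j$ with a piece of length $R$ removed from each end.

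Let $Z_1,\ldots,Z_N$ be independent. Each $Z_j$ equals a symbol $\varnothing$ with probability $1-\eta$, and is otherwise uniform on $I_j^\circ$. Define

$$V_Z(t)=W(t/T)-\sum_{j:Z_j\ne\varnothing}\big(k(t-Z_j)+k(t+Z_j)\big),\qquad\phi_Z=\phi_0+\mu V_Z.$$

Then $0\le V_Z\le1$ and $\phi_Z>0$. Also, $V_Z$ is uniformly Lipschitz, and $V_Z(Z_j)=0$ whenever $Z_j\ne\varnothing$.

For $r\in\{0,\beta,\beta'\}$, (A.5) bounds the inverse transform of $\mu V_Z\langle t\rangle^r$ by $C\mu T^{1+r}/(1+x^2)$, and $\mu T^{1+r}\to0$. Hence $\phi_Z$, $\phi_Z\langle t\rangle^\beta$, and $\phi_Z\langle t\rangle^{\beta'}$ are the characteristic functions of densities $p_Z$, $f_Z$, and $h_Z$, with

$$p_Z=f_Z*G_\beta=G_{\beta'}*h_Z. \tag{A.11}$$

Uniformly in $Z$, we have $p_Z=(1+o(1))p_0$ and $h_Z\le C/(1+x^2)$. In particular, the moments of order $1/2$ of $h_Z$ are bounded. Moreover,

$$\int|\phi_{f_Z}|^2\langle t\rangle^{2\delta}\le\eta m+\frac{2\mu^2T^\rho}{\rho}+o(1)=(1-3\eta)m+o(1),$$

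so $f_Z\in\mathcal F_\delta(m)$. From now on, the sample is drawn from $p_Z$ given $Z$.

*Step 2: the consequence of stability.* Divide $[0,\infty)$ into consecutive cells of length $n^{-2}$. Let $\mathcal K$ be the union of the cells on which the average of $|\widehat\phi|^2$ is at least $1/n$. On a cell containing some $Z_j$,

$$0<\phi_{h_Z}\le CT^{\beta'}\big(\mu n^{-2}+e^{-L\eta T}\big)\le n^{-2}.$$

So $Z_j\in\mathcal K$ implies $\int|\widehat\phi/\phi_{h_Z}|^2\ge n$. Let $H$ be the event that no $Z_j$ lies in $\mathcal K$. Apply universal stability to the second factorization in (A.11), with the fixed target $G_{\beta'}$ and the errors $h_Z$. This gives

$$\sup_ZP(H^c\mid Z)\to0. \tag{A.12}$$

*Step 3: the set $\mathcal K$ is small.* Fix $j$, a point $u\in I_j^\circ$, and all $Z_i$ with $i\ne j$. Let $p$ and $p'$ be the densities of $Y$ for $Z_j=\varnothing$ and $Z_j=u$. Then

$$p'(y)=p(y)-2\mu q(y)\cos(uy),\qquad|p'/p-1|\le C\mu.$$

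Taylor expansion and the Riemann–Lebesgue lemma give, uniformly in these choices,

$$n\int p\log\frac p{p'}=(1+o(1))\,n\mu^2\int\frac{q^2}{p_0}\le(1-2\eta)\frac\ell\rho.$$

Under $p$, the log likelihood ratio $\sum_i\log(p/p')(Y_i)$ has variance $O(\ell)$. By Chebyshev's inequality, it exceeds $(1-\eta)\ell/\rho$ with probability $o(1)$. Thus, for every event $F$ determined by the sample,

$$P_{p'}(F)\ge n^{-(1-\eta)/\rho}\big(P_p(F)-o(1)\big). \tag{A.13}$$

Apply (A.13) to $F=\{u\in\mathcal K,\ Z_i\notin\mathcal K\text{ for all }i\ne j\}$, and average over $u$ and the other $Z_i$. With

$$\pi_j=E\left[\frac{|\mathcal K\cap I_j^\circ|}{|I_j^\circ|}\,1_H\ \Big|\ Z_j=\varnothing\right],$$

we obtain

$$P\big(Z_j\in\mathcal K,\ Z_i\notin\mathcal K\text{ for all }i\ne j\big)\ge\eta\,n^{-(1-\eta)/\rho}(\pi_j-o(1)).$$

The events on the left are disjoint for different $j$, and $N$ is of order $(n/\ell)^{1/\rho}$. Therefore

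$$\frac1N\sum_j\pi_j\le\frac{n^{(1-\eta)/\rho}}{\eta N}+o(1)\to0.$$

Let $\mathcal I=\bigcup_{j:Z_j=\varnothing}I_j^\circ$. The last display and (A.12) give $E|\mathcal K\cap\mathcal I|=o(T)$.

*Step 4: the risk.* The set $\mathcal I\setminus\mathcal K$ is a union of cells, up to endpoints. On each of them $\phi_Z\ge\mu$, so the average of $|\widehat\phi-\phi_Z|^2$ is at least $(\mu-n^{-1/2})^2=(1-o(1))\mu^2$. Use the first factorization in (A.11), and count positive and negative frequencies. Averaging over $Z$ gives

$$\begin{aligned}E\|\widehat f_\varepsilon-f_Z\|^2&\ge\frac{(1-o(1))\mu^2}{\pi}\Big((1-\eta)\sum_j\int_{I_j^\circ}t^{2\beta}dt-o(T^{2\beta+1})\Big)\\&\ge\big(1-O(\eta)-o(1)\big)\frac{\ell\,T^{2\beta+1}}{\pi\rho n(2\beta+1)}=\big(1-O(\eta)-o(1)\big)\,r_n(1).\end{aligned}$$

The maximal risk is at least this average. Letting $\eta\to0$ completes the proof. □

## References

[1] R. J. Carroll and P. Hall, "Optimal rates of convergence for deconvolving a density," *Journal of the American Statistical Association*, vol. 83, pp. 1184–1186, 1988.

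[2] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *The Annals of Statistics*, vol. 19, pp. 1257–1272, 1991.

[3] F. Comte, Y. Rozenholc, and M.-L. Taupin, "Penalized contrast estimator for adaptive density deconvolution," *The Canadian Journal of Statistics*, vol. 34, pp. 431–452, 2006.

[4] C. Butucea and F. Comte, "Adaptive estimation of linear functionals in the convolution model and applications," *Bernoulli*, vol. 15, pp. 69–98, 2009.

[5] A. Delaigle and I. Gijbels, "Bootstrap bandwidth selection in kernel density estimation from a contaminated sample," *Annals of the Institute of Statistical Mathematics*, vol. 56, pp. 19–47, 2004.

[6] G. S. Watson and M. R. Leadbetter, "On the estimation of the probability density, I," *The Annals of Mathematical Statistics*, vol. 34, pp. 480–491, 1963.

[7] A. Bernacchia and S. Pigolotti, "Self-consistent method for density estimation," *Journal of the Royal Statistical Society, Series B*, vol. 73, pp. 407–422, 2011.

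[8] J. Zhang, Y. Hu, and S. Feng, "Self-consistent density estimation in the presence of errors-in-variables," *Abstract and Applied Analysis*, 2014.

[9] C. Duval and J. Kappus, "An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding," arXiv:1802.05104, 2018.

[10] S. Ammous, J. Dedecker, and C. Duval, "Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences," arXiv:2305.13572, 2023.

[11] P. J. Bickel and Y. Ritov, "Nonparametric estimators which can be 'plugged-in'," *The Annals of Statistics*, vol. 31, pp. 1033–1053, 2003.

[12] S. Efromovich, "Simultaneous sharp estimation of functions and their derivatives," *The Annals of Statistics*, vol. 26, pp. 273–278, 1998.

[13] F. Abramovich and B. W. Silverman, "Wavelet decomposition approaches to statistical inverse problems," *Biometrika*, vol. 85, pp. 115–129, 1998.

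[14] T. T. Cai, "On adaptive wavelet estimation of a derivative and other related linear inverse problems," *Journal of Statistical Planning and Inference*, vol. 108, pp. 329–349, 2002.

[15] L. Cavalier and A. B. Tsybakov, "Sharp adaptation for inverse problems with random noise," *Probability Theory and Related Fields*, vol. 123, pp. 323–354, 2002.

[16] P. Rigollet, "Adaptive density estimation using the blockwise Stein method," *Bernoulli*, vol. 12, pp. 351–370, 2006.

[17] S. Efromovich, "Adaptive estimation of and oracle inequalities for probability densities and characteristic functions," *The Annals of Statistics*, vol. 36, pp. 1127–1155, 2008.

[18] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, New York, 2003.

[19] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *The Annals of Statistics*, vol. 24, pp. 2524–2535, 1996.

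[20] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *Comptes Rendus Mathématique*, vol. 334, pp. 495–500, 2002.
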